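# Two Aliased States: Short Proofs of the Weiss–Nadler Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two states of a hidden Markov model (HMM) share an output distribution, many transition matrices may generate the same observed process. Weiss and Nadler (2015) parametrized these matrices by a planar region, determined its shape and proved that it is connected. We give a short proof of this theorem, with explicit boundaries. The region is governed by four nonlinear inequalities, and the invariance of the trace and determinant shows, before any of them is solved, that two are redundant. We also give brief proofs of the accompanying theorems on minimality and consistent learning. One direction of the minimality theorem needs a stronger independence assumption than the one originally stated, as we show by an example.

## 1 Introduction

Two hidden states of an HMM are *aliased* if they have the same output distribution, as do two closed conformations of an ion channel. Aliasing complicates three basic questions.

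- *Minimality.* Can the observed process be produced with fewer states?
- *Identifiability.* Which models of the same size produce it?
- *Learning.* Can the transition matrix be recovered from one long trajectory?

The study of these questions goes back to Blackwell and Koopmans (1957). Equivalent models were related by similarity transformations in Kienker (1989) and Ito et al. (1992). The remaining difficulty is to decide which transformations preserve non-negativity. This is a problem about invariant cones; see Heller (1965) and the survey of Benvenuti and Farina (2004). For general parametrized families, deciding identifiability is computationally hard (Zubia and Jansen, 2026).

For exactly two aliased states, all three questions were treated by Weiss and Nadler (2015), henceforth WN. Their central structural result, Theorem 2, describes all transformations that preserve non-negativity. Its proof, the only one we know of, solves four inequalities for the entries of a $2\times2$ block. It then compares the solution sets in four cases, which requires locating the branches of two hyperbolas relative to the roots of a quadratic.

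**Main results.** We replace that comparison by a two-line fact about $2\times2$ matrices (Lemma 3). If the block has non-negative determinant, only its off-diagonal entries need checking, and the region is a rectangle. Otherwise only its diagonal entries need checking, and the region lies between a decreasing function and its inverse. Appendix C.1 contains the whole argument. We also prove the other two theorems of WN, keeping their numbering, and the equivalence lemma that they state without proof. No result of WN is assumed.

The decomposition of Section 3, the parametrization of Section 4 and the estimator of Section 5 are due to WN. The rectangle $\Gamma_1$ below is analogous to the one for rank-two non-negative factorizations (Lawton and Sylvestre, 1971). Case distinctions by the sign of an eigenvalue also occur in canonical forms of second-order phase-type and arrival models (Mészáros et al., 2014). The intertwining and compactness arguments in Appendices B and D are standard.

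## 2 Definitions & Problem Setup

**Notation.** The standard basis vectors are $\mathbf e_j$, the all-ones vector is $\mathbf 1$, and matrix inequalities are entrywise.

**Hidden Markov models.** An HMM $H=(A,\boldsymbol\theta,\boldsymbol\pi^0)$ consists of a Markov chain $X_t$ on $\{1,\dots,n\}$ and outputs $Y_t$. The chain has initial law $\boldsymbol\pi^0$ and transition probabilities $A_{ij}=\Pr(X_{t+1}=i\mid X_t=j)$. Given the chain, the outputs are independent and $Y_t$ has density $f_{\theta_{X_t}}$, taken from a fixed parametric family. We call $Z_t=\theta_{X_t}$ the *label* at time $t$.

Two HMMs are *equivalent* if their output processes have the same law. We call $H$ *minimal* if no equivalent HMM has fewer states. A minimal $H$ is *identifiable* if all equivalent $n$-state HMMs have the same $(A,\boldsymbol\theta)$, up to a permutation of the states.

**2-aliased HMMs.** In a *2A-HMM*, $\theta_1,\dots,\theta_{n-1}$ are distinct and $\theta_n=\theta_{n-1}$.

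**Assumptions.** The assumptions of WN are the following.

- **(A1)** Any $n$ densities with distinct parameters are linearly independent.
- **(A2)** $A$ is ergodic, so $A^k\to\boldsymbol\pi\mathbf 1^{\mathsf T}$ geometrically, with $\boldsymbol\pi>0$.
- **(A3)** The output densities of $H$ are bounded.

We call $H$ *stationary* if $\boldsymbol\pi^0=\boldsymbol\pi$. To exclude competing models built from other densities of the family, we shall sometimes assume:

- **(A1′)** Any $2n-1$ densities with distinct parameters are linearly independent.

Theorems 2 and 3 do not use (A1′).

## 3 Decomposing the transition matrix $A$

Let $B\in\mathbb R^{(n-1)\times n}$ be the matrix that replaces the last two coordinates of a vector by their sum. For real $t$ put

$$
\mathbf w=\mathbf e_{n-1}-\mathbf e_n,\qquad \mathbf s(t)=\mathbf e_n+t\mathbf w,\qquad \mathbf c_t=(1-t)\mathbf e_{n-1}-t\mathbf e_n,
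$$

and let $C_t$ have columns $\mathbf e_1,\dots,\mathbf e_{n-2},\mathbf s(t)$. Direct multiplication shows that

$$
W_t=\begin{pmatrix}C_t&\mathbf w\end{pmatrix}\quad\text{has inverse}\quad W_t^{-1}=\begin{pmatrix}B\\ \mathbf c_t^{\mathsf T}\end{pmatrix}.
$$

Set $\beta=\pi_{n-1}/(\pi_{n-1}+\pi_n)$. The decomposition of WN amounts to writing $A$ in the basis $W_\beta$:

$$
W_\beta^{-1}AW_\beta=
\begin{pmatrix}BAC_\beta&BA\mathbf w\\ \mathbf c_\beta^{\mathsf T}AC_\beta&\mathbf c_\beta^{\mathsf T}A\mathbf w\end{pmatrix}
=:\begin{pmatrix}\bar A&\boldsymbol\delta^{\rm out}\\ (\boldsymbol\delta^{\rm in})^{\mathsf T}&\kappa\end{pmatrix}.\tag{1}
$$

For $x\ne y$, let $S(x,y)$ have columns $\mathbf e_1,\dots,\mathbf e_{n-2},\mathbf s(x),\mathbf s(y)$, and define

$$
A_H(x,y)=S(x,y)^{-1}A\,S(x,y).
$$

The pair $(x,y)$ is denoted $(\tau_{n-1},\tau_n)$ in WN.

**Lemma 1.** *The following identities hold for any matrix $A$ and any real $\beta$ in (1).*

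*(a) If $M^{(t)}=BA^tC_\beta$, then $M^{(1)}=\bar A$ and*

$$
\begin{aligned}
R^{(2)}&:=M^{(2)}-(M^{(1)})^2=\boldsymbol\delta^{\rm out}(\boldsymbol\delta^{\rm in})^{\mathsf T},\\
R^{(3)}&:=M^{(3)}-M^{(2)}M^{(1)}-M^{(1)}M^{(2)}+(M^{(1)})^3=\kappa R^{(2)}.
\end{aligned}
$$

*(b) If $\lambda\neq0$, $y=\beta-\lambda\beta'$ and $x=y+\lambda$, then $S(x,y)C_{\beta'}=C_\beta$ and*

$$
A_H(x,y)=W_{\beta'}\begin{pmatrix}\bar A&\lambda\boldsymbol\delta^{\rm out}\\ \lambda^{-1}(\boldsymbol\delta^{\rm in})^{\mathsf T}&\kappa\end{pmatrix}W_{\beta'}^{-1}.
$$

Proofs not given in the text are in the appendices.

## 4 Minimality and Identifiability

### 4.1 Minimality

**Theorem 1.** *Let $H$ be a 2A-HMM satisfying (A2). If $H$ is minimal, then*

$$
\boldsymbol\delta^{\rm out}\ne0,\qquad\text{and}\qquad \boldsymbol\delta^{\rm in}\ne0\ \text{ or }\ \mathbf c_\beta^{\mathsf T}\boldsymbol\pi^0\ne0.\tag{2}
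$$

*Under (A1′), condition (2) is also sufficient for minimality.*

The number $\mathbf c_\beta^{\mathsf T}\boldsymbol\pi^0$ vanishes exactly when the initial mass of the aliased pair is zero or is split in the stationary proportion. So (2) combines the two cases in WN. They state sufficiency under (A1), but Section 6 gives a counterexample to that version.

### 4.2 Identifiability

**Equivalent models.** The *feasible region* of $H$ is

$$
\Gamma_H=\{(x,y):x>y,\ A_H(x,y)\ge0\}.
$$

It contains $(1,0)$, which corresponds to $A$.

**Lemma 2.** *Let $H$ be a minimal stationary 2A-HMM satisfying (A2).*

*(a) Each $(x,y)\in\Gamma_H$ gives an ergodic HMM $(A_H(x,y),\boldsymbol\theta,S(x,y)^{-1}\boldsymbol\pi)$ equivalent to $H$. Different points give different models, even up to permutation.*

*(b) Under (A1′), every $n$-state HMM equivalent to $H$ is a permutation of one of these.*

**The feasible region.** Let $H$ be minimal and satisfy (A2). The region is determined by how the chain enters the aliased pair, leaves it, and moves within it.

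*Entering.* Let $\alpha_j=A_{n-1,j}/(A_{n-1,j}+A_{n,j})$, with $\alpha_j=0$ if the denominator vanishes. Call $j\le n-2$ an *entry state* if this denominator is positive. Since $\boldsymbol\delta^{\rm out}$ is non-zero and sums to zero, $n\ge3$, so entry states exist by (A2). Let $\alpha^{\min}$ and $\alpha^{\max}$ be the extreme values of $\alpha_j$ over the entry states.

*Leaving.* We have $BA\mathbf s(t)=BA\mathbf e_n+t\boldsymbol\delta^{\rm out}$, and $\boldsymbol\delta^{\rm out}$ has entries of both signs. Hence

$$
[\ell,r]:=\{t:BA\mathbf s(t)\ge0\}
$$

is a compact interval containing $[0,1]$.

*Moving within.* Let $D=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ be the lower right block of $A$, with column sums $p=a+c$ and $q=b+d$. As in WN, order the aliased states so that $p\ge q$. Note that

$$
\det D=pq(\alpha_{n-1}-\alpha_n),
$$

and that $q=0$ forces $\alpha_n=0$. Thus $\det D<0$ if and only if $\alpha_{n-1}<\alpha_n$. Define

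$$
N(t)=at+b(1-t),\qquad m(t)=pt+q(1-t),\qquad \varphi=N/m,
$$

$$
Q(t)=N(t)-t\,m(t).
$$

The polynomial $Q$ is concave, of degree at most two, and $Q(0)=b\ge0\ge-c=Q(1)$. Let $\tau^+$ be its largest root, or $\alpha^{\min}$ if $Q\equiv0$. Let $\tau^-$ be its smallest root if $p>q$, and $\ell$ if $p=q$.

**Theorem 2.** *Let $H$ be a minimal stationary 2A-HMM satisfying (A2). There are convex decreasing functions $f,g:\mathbb R\to\mathbb R$ such that*

$$
\Gamma_H=\begin{cases}\Gamma_1\cap\Gamma_2,&\alpha_{n-1}\ge\alpha_n,\\ \Gamma_1\cap\Gamma_3,&\alpha_{n-1}<\alpha_n,\end{cases}\tag{3}
$$

*where*

$$
\begin{aligned}
\Gamma_1&=[\alpha^{\max},r]\times[\ell,\alpha^{\min}],\\
\Gamma_2&=[\tau^+,\infty)\times[\tau^-,\tau^+],\\
\Gamma_3&=\{(x,y)\in\Gamma_1:f(x)\le y\le g(x)\}.
\end{aligned}
$$

*In the second case, $f=\varphi^{-1}$ and $g=\varphi$ on $[\tau^+,\infty)$. In both cases $\Gamma_H$ is connected.*

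*The same holds for a minimal $H$ with any initial law, after deleting the point $(\beta,\beta)$ from the right side of (3) if it is present.*

The stationary case is the setting of the equivalence lemma in WN. The key to the proof is the following observation.

**Lemma 3.** *Let $D'=\begin{pmatrix}a'&b'\\c'&d'\end{pmatrix}$ be a real matrix with non-negative trace and non-negative column sums $p',q'$.*

*(i) If $\det D'\ge0$ and $b',c'\ge0$, then $a',d'\ge0$.*

*(ii) If $\det D'<0$ and $a',d'\ge0$, then $b',c',p',q'>0$.*

*Proof.* In (i), $a'd'=\det D'+b'c'\ge0$ and $a'+d'\ge0$. In (ii), $b'p'=a'q'-\det D'>0$ and $c'q'=d'p'-\det D'>0$. ∎

**Strict identifiability.** Under (A1′), Lemma 2 shows that a minimal stationary $H$ is identifiable exactly when $\Gamma_H$ is one point. The following test replaces the tables of diagrams in WN.

**Corollary 1.** *For stationary $H$ as in Theorem 2, $\Gamma_H=\{(1,0)\}$ if and only if the following holds.*

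- *When $\alpha_{n-1}\ge\alpha_n$: $\ \max(\alpha^{\max},\tau^+)=r$ and $\max(\ell,\tau^-)=\min(\alpha^{\min},\tau^+)$.*
- *When $\alpha_{n-1}<\alpha_n$: $\ (\alpha^{\max}=1$ or $f(1)=\alpha^{\min})$, and $(r=1$ or $g(1)=\ell)$, and $\max(\ell,f(1))=\min(\alpha^{\min},g(1))$.*

## 5 Learning a 2A-HMM

We observe $Y_0,\dots,Y_{T-1}$ from a stationary HMM. As in WN, the $n-1$ distinct output densities and their weights $\bar{\boldsymbol\pi}=B\boldsymbol\pi$ are given.

### 5.1 Moments

By (A1) and (A3), the Gram matrix $K=(\int f_{\theta_i}f_{\theta_j})_{i,j\le n-1}$ is finite and invertible. The bounded function

$$
\boldsymbol\psi=K^{-1}(f_{\theta_1},\dots,f_{\theta_{n-1}})^{\mathsf T}
$$

satisfies $\mathbb E[\boldsymbol\psi(Y_t)\mid X_t]=B\mathbf e_{X_t}$. Therefore the matrices of Lemma 1 are moments of the outputs:

$$
M^{(t)}=\mathbb E[\boldsymbol\psi(Y_t)\boldsymbol\psi(Y_0)^{\mathsf T}]\operatorname{diag}(\bar{\boldsymbol\pi})^{-1}.
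$$

For $k\le n-1$, define also

$$
\begin{aligned}
G^{(k)}&=\mathbb E[\boldsymbol\psi(Y_2)f_{\theta_k}(Y_1)\boldsymbol\psi(Y_0)^{\mathsf T}]\operatorname{diag}(\bar{\boldsymbol\pi})^{-1},\\
F^{(k)}&=G^{(k)}-M^{(1)}\operatorname{diag}(K\mathbf e_k)M^{(1)}.
\end{aligned}
$$

A hat indicates that expectations have been replaced by time averages.

### 5.2 The estimator

1. Let $(\hat\sigma,\hat{\mathbf u},\hat{\mathbf v})$ be a leading singular triple of $\hat R^{(2)}$. Report aliasing if $\hat\sigma\ge h_T$, where $h_T\to0$ and $\sqrt T\,h_T\to\infty$.
2. Choose as the aliased component an index $i$ minimizing $\sum_k\|\hat F^{(k)}-K_{ik}\hat R^{(2)}\|_{\rm F}^2$, and number it last.
3. Let $\hat\kappa$ minimize $\|\hat R^{(3)}-\kappa'\hat R^{(2)}\|_{\rm F}$ over $\kappa'\in\mathbb R$.
4. Choose $(\hat\gamma,\hat\beta)\in[0,2]\times[0,1]$ to maximize the smallest entry of
$$
\hat L(\gamma',\beta')=W_{\beta'}\begin{pmatrix}\gamma'\hat M^{(1)}&\gamma'^2\hat{\mathbf u}\\ \hat\sigma\hat{\mathbf v}^{\mathsf T}&\gamma'\hat\kappa\end{pmatrix}W_{\beta'}^{-1}.
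$$
Return $\hat A=\hat L(\hat\gamma,\hat\beta)/\hat\gamma$, or an arbitrary matrix if $\hat\gamma=0$.

This is the procedure of WN, with the search domain used in their consistency proof.

**Theorem 3.** *Let $H$ be a stationary, minimal and identifiable 2A-HMM satisfying (A1–A3). With probability tending to one, aliasing is reported and the correct component is chosen. Moreover, $\hat A=A+o_P(1)$, up to exchanging the aliased states.*

*For a stationary non-aliased HMM satisfying (A1–A3), the probability of reporting aliasing tends to zero.*

## 6 Examples

**A curved region.** Let states 2 and 3 be aliased, with

$$
A=\begin{pmatrix}0&1/2&3/4\\1&0&1/4\\0&1/2&0\end{pmatrix}.
$$

Here $\boldsymbol\delta^{\rm out}\neq0$, and $\boldsymbol\delta^{\rm in}\ne0$ because $\alpha_1=1\neq\beta$. We find $\det D<0$, $\Gamma_1=[1,3]\times[-1,1]$ and $\varphi(t)=(1-t)/(1+t)=\varphi^{-1}(t)$. Thus $\Gamma_H$ is the arc $y=(1-x)/(1+x)$, $1\le x\le3$.

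**Assumption (A1) does not suffice in Theorem 1.** Take the family $\mathrm{Binomial}(5,\theta)$, $0<\theta<1$. Any six members are linearly independent by the Vandermonde determinant, but mixtures need not be identifiable (cf. Teicher, 1963). Indeed, sixth differences annihilate polynomials of degree five, so

$$
\tfrac1{32}(f_{1/9}+15f_{3/9}+15f_{5/9}+f_{7/9})=\tfrac1{32}(6f_{2/9}+20f_{4/9}+6f_{6/9}).
$$

In the stationary chain above, let state 1 emit this mixture and let the aliased states emit $f_{8/9}$. Split state 1 into one state per mixture component, entered with the mixture weights and all having the same outgoing probabilities. The left side gives a six-state 2A-HMM satisfying (A1), (A2) and (2). The right side gives an equivalent HMM with five states.

## References

- L. Benvenuti and L. Farina. A tutorial on the positive realization problem. *IEEE Trans. Automat. Control* 49, 2004.
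- D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.* 28, 1957.
- A. Heller. On stochastic processes derived from Markov chains. *Ann. Math. Statist.* 36, 1965.
- H. Ito, S. Amari and K. Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Trans. Inform. Theory* 38, 1992.
- P. Kienker. Equivalence of aggregated Markov models of ion-channel gating. *Proc. R. Soc. Lond. B* 236, 1989.
- W. H. Lawton and E. A. Sylvestre. Self modeling curve resolution. *Technometrics* 13, 1971.
- A. Mészáros, J. Papp and M. Telek. Fitting traffic traces with discrete canonical phase type distributions and Markov arrival processes. *Int. J. Appl. Math. Comput. Sci.* 24, 2014.
- H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1963.
- R. Weiss and B. Nadler. Learning parametric-output HMMs with two aliased states. *ICML*, PMLR 37:635–644, 2015. arXiv:1502.02158.
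- M. Zubia and N. Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104, 2026.

## Appendix A. Proofs for Section 3 (Decomposing $A$)

*Proof of Lemma 1.* The matrix $M^{(t)}$ is the upper left block of the $t$-th power of (1). With $R=\boldsymbol\delta^{\rm out}(\boldsymbol\delta^{\rm in})^{\mathsf T}$, block multiplication gives

$$
M^{(2)}=\bar A^2+R,\qquad M^{(3)}=\bar A^3+\bar AR+R\bar A+\kappa R,
$$

which proves (a). In (b), $S=S(x,y)$ sends $\mathbf s(\beta')$ to $\mathbf s(\beta)$ and $\mathbf w$ to $\lambda\mathbf w$. Hence $SW_{\beta'}=W_\beta\operatorname{diag}(I_{n-1},\lambda)$, and the claim follows from (1). ∎

## Appendix B. Proofs for Section 4.1 (Minimality)

With $O(o)=\operatorname{diag}(f_{\theta_i}(o))$, the density of the outputs $o_0,\dots,o_k$ is

$$
\mathbf 1^{\mathsf T}O(o_k)A\cdots A\,O(o_0)\boldsymbol\pi^0.
$$

Moving a matrix $J$ through this product shows that $H$ and $H'$ are equivalent whenever

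$$
\boldsymbol\pi^0=J\boldsymbol\pi'^0,\qquad AJ=JA',\qquad O(o)J=JO'(o),\qquad \mathbf 1^{\mathsf T}J=\mathbf 1^{\mathsf T}.\tag{4}
$$

*Proof of Theorem 1.* **Necessity.** Let $\bar H$ be the $(n-1)$-state HMM with transition matrix $\bar A$, labels $\theta_1,\dots,\theta_{n-1}$ and initial law $B\boldsymbol\pi^0$. We use the identity $I=C_\beta B+\mathbf w\mathbf c_\beta^{\mathsf T}$.

If $\boldsymbol\delta^{\rm out}=0$, then $\bar AB=BA$, and (4) holds for the pair $(\bar H,H)$ with $J=B$. If $\boldsymbol\delta^{\rm in}=0$ and $\mathbf c_\beta^{\mathsf T}\boldsymbol\pi^0=0$, then $AC_\beta=C_\beta\bar A$ and $\boldsymbol\pi^0=C_\beta B\boldsymbol\pi^0$, so (4) holds for $(H,\bar H)$ with $J=C_\beta$. In either case $H$ is not minimal.

**Sufficiency.** Assume (A1′) and (2), and let $H'$ be an equivalent HMM with at most $n$ states. The two models use at most $2n-1$ densities. These are linearly independent, and hence so are their tensor products. In the joint output density, the coefficients of these products are the probabilities of label sequences. Thus $H$ and $H'$ have the same label law. In particular, $H'$ uses all $n-1$ labels of $H$. It remains to show that it uses $\theta_{n-1}$ twice.

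Suppose it does not. Then the conditional law of $Z_{t+1}$ is the same for all histories $Z_0,\dots,Z_t$ of positive probability that end in $\theta_{n-1}$, whatever their length. In $H$, given such a history, $X_t$ has some law $\mathbf s(\rho)$, and $Z_{t+1}$ has law $BA\mathbf e_n+\rho\boldsymbol\delta^{\rm out}$. Since $\boldsymbol\delta^{\rm out}\ne0$, all these histories give the same $\rho$. Averaging over them and letting $t\to\infty$ yields $\rho=\beta$.

Consequently $X_t$ has law $C_\beta\mathbf e_j$ given any history ending in $\theta_j$, and so

$$
\mathbb E[\mathbf c_\beta^{\mathsf T}\mathbf e_{X_t}\mid Z_0,\dots,Z_t]=0\qquad\text{for all }t.
$$

Taking $t=0$ gives $\mathbf c_\beta^{\mathsf T}\boldsymbol\pi^0=0$. Conditioning on $Z_{t-1}=\theta_j$ for large $t$ gives $\delta^{\rm in}_j=\mathbf c_\beta^{\mathsf T}AC_\beta\mathbf e_j=0$ for every $j$. This contradicts (2). ∎

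## Appendix C. Proofs for Section 4.2 (Identifiability)

### C.1 Proof of Theorem 2

We work in the half-plane $x>y$ and deal with its boundary at the end.

**Reduction to the aliased block.** The matrix $S(x,y)^{-1}$ changes only the last two coordinates of a vector, by

$$
(\xi,\ \mu-\xi)\ \longmapsto\ \frac{(\xi-y\mu,\ x\mu-\xi)}{x-y}.
$$

So the first $n-2$ columns of $A_H$ are non-negative exactly when $y\le\alpha_j\le x$ for all entry states $j$. The last two columns of $BA_H$ are $BA\mathbf s(x)$ and $BA\mathbf s(y)$, which are non-negative exactly when $x,y\in[\ell,r]$. The lower right block of $A_H$ is

$$
D'=\frac1{x-y}\begin{pmatrix}N(x)-y\,m(x)&Q(y)\\ -Q(x)&x\,m(y)-N(y)\end{pmatrix}.\tag{5}
$$

Hence $A_H\ge0$ if and only if $(x,y)\in\Gamma_1$ and $D'\ge0$. On $\Gamma_1$ the column sums $m(x),m(y)$ of $D'$ are non-negative. Since $D'$ is similar to $D$, it has the same trace and determinant, and Lemma 3 applies.

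**The case $\det D\ge0$.** By Lemma 3(i), $D'\ge0$ is equivalent on $\Gamma_1$ to $Q(y)\ge0\ge Q(x)$. If $Q\not\equiv0$, then $Q$ is a negative multiple of $(t-\tau^-)(t-\tau^+)$ or of $t-\tau^+$. As $\ell\le y<x$, the condition reads $\tau^-\le y\le\tau^+\le x$. If $Q\equiv0$, the condition is vacuous and $\Gamma_1\subset\Gamma_2$.

This proves (3) in the half-plane. The set $\Gamma_H$ is convex, hence connected. The functions $f,g$ play no role in this case.

**The case $\det D<0$.** Now $b,c>0$, so $0<\tau^+<1$ and the open interval $U=\{m>0\}$ contains $[0,\infty)$. On $U$, the derivative $\varphi'=\det D/m^2$ is negative and non-decreasing. Thus $\varphi$ is convex and strictly decreasing, and it fixes $\tau^+$. It tends to $+\infty$ at the left end of $U$, since it is either affine or has a pole there.

Its inverse is therefore defined on $[\tau^+,\infty)$, and is also convex and strictly decreasing. Put $f=\varphi^{-1}$ and $g=\varphi$ on $[\tau^+,\infty)$, and extend both to $\mathbb R$ by their tangent lines at $\tau^+$.

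By Lemma 3(ii) and (5), $D'\ge0$ is equivalent on $\Gamma_1$ to

$$
y\in U,\qquad \varphi(y)\le x,\qquad y\le\varphi(x).\tag{6}
$$

For $x>\tau^+$ this says precisely that $f(x)\le y\le g(x)$. Neither condition can hold for $x\le\tau^+$, because (6) implies $\varphi(x)<x$, while $f(x)\le y$ implies $f(x)<x$. This proves (3) in the half-plane.

For connectedness, note first that $f(x)\le g(x)$ when $x>\tau^+$. Indeed, at $y=f(x)$ the second diagonal entry of (5) vanishes, so the first equals $\operatorname{tr}D\ge0$. The section of $\Gamma_H$ above $x$ is the segment

$$
\max(\ell,f(x))\le y\le\min(\alpha^{\min},g(x)),\tag{7}
$$

and, since $\ell\le\alpha^{\min}$ and $f\le g$, a non-empty section occurs exactly when

$$
x>\tau^+,\qquad \alpha^{\max}\le x\le r,\qquad f(x)\le\alpha^{\min},\qquad g(x)\ge\ell.\tag{8}
$$

By monotonicity these $x$ form an interval. The lower endpoints of the segments form a continuous curve over it, so $\Gamma_H$ is connected.

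**The diagonal.** All points of $\Gamma_1$ satisfy $x\ge y$. Suppose that $(t,t)$ belongs to the right side of (3). Then $\alpha_j=t$ for every entry state. Also $t=\tau^+$, so $Q(t)=0$. Together these say that $\mathbf c_t^{\mathsf T}AC_t=0$, so the range of $C_t$ is invariant under $A$. This range contains $\mathbf e_1$, and hence $\boldsymbol\pi=\lim A^k\mathbf e_1$.

It follows that $t=\beta$ and $\boldsymbol\delta^{\rm in}=0$. Thus $(\beta,\beta)$ is the only possible extra point, and for stationary $H$ it is excluded by the necessity part of Theorem 1. ∎

### C.2 Proof of Corollary 1

In the first case, the two equalities say that both sides of the rectangle $\Gamma_1\cap\Gamma_2$ have length zero. In the second, the interval (8) contains $1$. It equals $\{1\}$ exactly when one of its lower constraints and one of its upper constraints are tight at $1$, which gives the first two conditions. The third says that the segment (7) above $x=1$ is a point. ∎

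### C.3 Proof of Lemma 2

(a) Write $S=S(x,y)$. Since $\mathbf 1^{\mathsf T}S=\mathbf 1^{\mathsf T}$, the matrix $A_H$ is stochastic and $A_H^k\to S^{-1}\boldsymbol\pi\mathbf 1^{\mathsf T}$. So $S^{-1}\boldsymbol\pi$ is a stationary probability vector, and (4) holds with $J=S$. A state of stationary mass zero could be deleted, contrary to minimality, so the new chain is ergodic.

The last two columns of $BA_H$ determine $x$ and $y$, because $\boldsymbol\delta^{\rm out}\ne0$. The only non-trivial permutation preserving $\boldsymbol\theta$ exchanges $x$ and $y$, which violates $x>y$.

(b) Let $H'=(A',\boldsymbol\theta',\boldsymbol\pi')$ be an equivalent $n$-state HMM. By the sufficiency argument in Appendix B, it has the same label law as $H$, and we may order its states so that $\boldsymbol\theta'=\boldsymbol\theta$. Also $BA'\mathbf w\ne0$, since otherwise (4) with $J=B$ would reduce it to $n-1$ states.

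The labels are stationary, so $\mathbf z=A'\boldsymbol\pi'-\boldsymbol\pi'$ satisfies $B\mathbf z=BA'\mathbf z=0$. The first equation makes $\mathbf z$ a multiple of $\mathbf w$, and the second then gives $\mathbf z=0$. Thus $\boldsymbol\pi'$ is stationary, and $\boldsymbol\pi'=C_{\beta'}B\boldsymbol\pi$ for some $\beta'$.

Now $B(A')^tC_{\beta'}=BA^tC_\beta$, as both give the law of $Z_t$ conditional on $Z_0$. By Lemma 1(a), the two models have the same $\bar A$, the same non-zero product $\boldsymbol\delta^{\rm out}(\boldsymbol\delta^{\rm in})^{\mathsf T}$ and the same $\kappa$. The factors of a rank-one matrix are unique up to reciprocal scalars. Lemma 1(b) therefore gives $A'=A_H(x,y)$ and $S(x,y)\boldsymbol\pi'=\boldsymbol\pi$ for some $x\ne y$. If $x<y$, exchange the aliased states of $H'$. ∎

## Appendix D. Proofs for Section 5 (Learning)

*Proof of Theorem 3.* **Detection and the aliased component.** Each empirical moment averages bounded terms whose covariances decay geometrically, by (A2). Chebyshev's inequality makes all moment errors $O_P(T^{-1/2})$. Hence $\hat\sigma=\|R^{(2)}\|_2+O_P(T^{-1/2})$. Without aliasing, $M^{(t)}=A^t$ and $R^{(2)}=0$. With aliasing, $R^{(2)}\ne0$ by Lemma 1(a) and the necessity part of Theorem 1. This proves both claims about the test.

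Next,

$$
G^{(k)}=BA\operatorname{diag}(B^{\mathsf T}K\mathbf e_k)AC_\beta.
$$

The diagonal factor has equal last two entries, so it commutes with $W_\beta$. Multiplying blocks in (1) gives $F^{(k)}=K_{n-1,k}R^{(2)}$. The rows of $K$ are distinct, so the limiting objective in step 2 vanishes only at $i=n-1$. The correct component is thus chosen with probability tending to one.

**The transition matrix.** It suffices to prove a deterministic statement: whenever the input moments converge to the true ones, every subsequence has a further subsequence along which $\hat A\to A$, up to exchanging the aliased states.

By compactness, pass to a subsequence along which

$$
(\hat{\mathbf u},\hat{\mathbf v},\hat\gamma,\hat\beta)\to(\mathbf u,\mathbf v,\gamma_*,\beta_*).
$$

We have $\hat\kappa\to\kappa$ and $\hat\sigma\to\sigma>0$, with $\sigma\mathbf u\mathbf v^{\mathsf T}=\boldsymbol\delta^{\rm out}(\boldsymbol\delta^{\rm in})^{\mathsf T}$. Thus

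$$
\boldsymbol\delta^{\rm out}=\gamma\mathbf u,\qquad \boldsymbol\delta^{\rm in}=\sigma\mathbf v/\gamma,\qquad 0<|\gamma|=\|\boldsymbol\delta^{\rm out}\|_2\le2.
$$

Exchanging the aliased states of $H$ negates both vectors and preserves $\bar A$ and $\kappa$, so we may assume $\gamma>0$.

The polynomial matrices $\hat L$ converge uniformly on $[0,2]\times[0,1]$ to a limit $L$, and $L(\gamma,\beta)=\gamma A\ge0$ by (1). Since $(\hat\gamma,\hat\beta)$ maximizes the smallest entry, $L(\gamma_*,\beta_*)\ge0$ as well. The matrix $L(0,\beta_*)=\sigma\mathbf w\mathbf v^{\mathsf T}B$ has a negative entry, so $\gamma_*>0$. Therefore

$$
\hat A\to L(\gamma_*,\beta_*)/\gamma_*\ge0.
$$

By Lemma 1(b) with $\lambda=\gamma_*/\gamma$, this limit is $A_H(x,y)$ for some $(x,y)\in\Gamma_H$. By Lemma 2(a) it is the transition matrix of an equivalent HMM with the same labels. Since $H$ is identifiable, the limit is $A$, up to exchanging the aliased states. ∎
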